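# Minimizing Unmet Demand in Heterogeneous Multi-Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $k$ types of mobile resources to demands that each need a subset of the types at a fixed time and place. Whether all demands can be met is decidable in polynomial time. We ask how much an efficient algorithm must give up when all but an $\epsilon$ fraction of the reward can be collected. For small $\epsilon$, the answer is a $k\epsilon$ fraction. The unmet reward has a simple $k$-approximation, and we prove that every smaller constant factor is NP-hard, for every fixed $k\ge2$. The lower bound holds with one starting location and survives a small increase in resources. It depends on travel: with zero travel times, we obtain the asymptotically optimal factor $(1+o(1))\ln k$. We also quantify the benefit of extra resources and treat travel costs and committed demands.

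## 1. Introduction

In this paper, we study the heterogeneous multi-resource allocation problem ($mRmD$) of Baxter, Keskinocak, and Singh (2022) when almost all of the demand can be met. Each demand needs one resource of each of several types at a given time and location, as when a nurse and an aide must visit a patient together. An agency that can cover 99% of its visits learns little from a guarantee of half the optimal reward. It needs a guarantee on the *loss*, the total reward of the demands left unmet.

Baxter et al. (2022) show that zero loss can be recognized in polynomial time, because that question separates by resource type. Their bicriteria theorem treats instances whose optimal loss is at most an $\epsilon$ fraction of the total reward. Its proof loses at most an $\epsilon\beta/(\beta-1)$ fraction using $\beta$ times as many resources. This bound becomes vacuous as $\beta\to1$, so it does not say what can be done with the resources at hand.

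We show that with $k$ types and no extra resources, the best approximation factor for the loss is exactly $k$, unless P = NP. The algorithm is simple, and our main result is the lower bound. With $1+\delta$ times as many resources, the best factor lies between $\frac14\min\{k,\delta^{-c}\}$ and $\min\{k,1+1/\delta\}$, for an absolute constant $c>0$. With zero travel times and no extra resources, it is $(1+o(1))\ln k$ when $k$ is part of the input.

Section 2 reviews related work, and Sections 3 and 4 define and formulate the problem. Section 5 gives the lower bounds, Section 6 the algorithms, and Section 7 an extension. Section 8 concludes. The main reduction is in Appendix A.

## 2. Literature Review

With one resource type, scheduling at fixed times is a network flow problem (Arkin and Silverberg 1987). Bar-Noy et al. (2001) study loss minimization for a single divisible resource, and Solovey et al. (2020) use flow decomposition to maximize reward for heterogeneous fleets. For $mRmD$, Baxter et al. (2022) prove NP-hardness with two types. Their approximation and inapproximability results concern the collected reward. Apart from their bicriteria theorem, we know of no earlier guarantee for the loss. Our question parallels that of almost satisfiable constraint systems (Zwick 1998).

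Loss minimization is a covering problem. Vertex cover in $k$-uniform hypergraphs has hardness linear in $k$ (Dinur et al. 2005), but there $k$ counts the variables in a constraint. Here it counts the tractable subsystems that contain a variable, and the analogous parameter of set cover costs only a logarithm. Our reduction uses the layered label cover of Dinur et al. (2005). Encoding label cover by monotone AND/OR conditions is familiar from minimum monotone satisfying assignment (Alekhnovich et al. 2001, Chlamtáč et al. 2023). The added difficulties here are to obtain the exact factor and to make all $k$ types share one travel metric.

Our first algorithm applies randomized rounding (Raghavan and Thompson 1987). Our second rounds and then repairs, as Chekuri and Quanrud (2019) do for sparse covering programs, but it repairs a whole resource type at once. Its analysis is related to quasi-uniform sampling (Varadarajan 2010, Chan et al. 2012, Bansal and Pruhs 2012). That method gives logarithmic bounds up to constant factors, whereas we need leading constant one.

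## 3. Problem Description

There is a set $D$ of demands and a set $R=\{1,\dots,k\}$ of resource types. Type $r$ has $l_s^r$ resources at each starting location $s\in S^r$, and $m_r$ resources in total. Demand $d$ has a location, a start time $\tau_d\ge0$, a service time $\Delta_d\ge1$, a reward $w_d\ge0$, and a nonempty request $M_d\subseteq R$. All data are integers, and the travel times $f$ satisfy the triangle inequality. Write $D^r=\{d:r\in M_d\}$ and $\kappa=\max_d|M_d|\le k$.

A resource starting at $s$ can serve $d$ first if $f_{sd}\le\tau_d$. It can serve $j$ after $i$ if $\tau_i+\Delta_i+f_{ij}\le\tau_j$. A solution assigns a route to each resource, and demand $d$ is *met* if it lies on a route of every type in $M_d$.

**Definition 1.** The *loss* of a solution is the total reward of its unmet demands. The minimum loss of instance $\mathcal I$ is $\mathrm{LOSS}(\mathcal I)$. The instance is *$(1-\epsilon)$-satisfiable* if $\mathrm{LOSS}(\mathcal I)\le\epsilon\sum_dw_d$.

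**Definition 2.** For a fixed rational $\beta\ge1$, a *$\beta$-solution* may use $\lceil\beta l_s^r\rceil$ resources of type $r$ from location $s$. For $\alpha\ge1$, an *$(\alpha,\beta)$-loss approximation* is a polynomial-time algorithm that returns a $\beta$-solution with loss at most $\alpha\,\mathrm{LOSS}(\mathcal I)$.

## 4. Integer Programming Formulation

We use the model of Baxter et al. (2022) with the complementary objective. Let $\mathcal N^r$ be the acyclic network on $S^r\cup D^r$ and a sink. Its arcs are the moves allowed in Section 3 and an arc from each demand to the sink. With a flow $x^r$ on each network, the model is

$$
\begin{aligned}
\min\quad&\sum_{d\in D}w_d(1-y_d)\\
\text{s.t.}\quad&x^r(\mathrm{out}(s))\le l_s^r&&r\in R,\ s\in S^r,\\
&x^r(\mathrm{in}(d))=x^r(\mathrm{out}(d))\ge y_d&&r\in R,\ d\in D^r,\\
&x,y\text{ binary}.
\end{aligned}\tag{1}
$$

Its linear relaxation has value at most $\mathrm{LOSS}(\mathcal I)$.

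## 5. Complexity Results

We first treat a fixed number of types, and then let $k$ be part of the input. Table 1 pairs the lower bounds with the algorithms of Section 6.

**Table 1. Best approximation factor for the loss, assuming P ≠ NP**

| Number of types | Travel times | Resource factor | Best factor | Results |
|---|---|---|---|---|
| fixed $k\ge2$ | any | $1$ | $k$ | Theorems 1, 3 |
| fixed $k\ge2$ | any | $1+\delta$ | between $\frac14\min\{k,\delta^{-c}\}$ and $\min\{k,1+1/\delta\}$ | Corollary 2, Theorem 3 |
| part of the input | zero | $1$ | $(1+o(1))\ln k$ | Theorems 2, 4 |
| part of the input | zero or any | $\beta>1$ | $\beta/(\beta-1)$ | Theorems 2, 3 |

**Theorem 1.** *Fix integers $k\ge2$ and $J\ge11$. There is a rational $\delta\ge(kJ)^{-O(J)}$ such that, given an instance $\mathcal I$ with $k$ types and a positive integer $T$, it is NP-hard to distinguish the following cases:*

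1. *$\mathrm{LOSS}(\mathcal I)\le T$;*
2. *every $(1+\delta)$-solution has loss at least $(1-5/J)\,kT$.*

*This holds with one starting location, equally many resources of each type, unit rewards, unit service times, and requests for either one type or all types.*

*Proof.* The proof is in Appendix A. ∎

The resources of each type are divided among gadgets. Each gadget is one resource short, so it must skip a sequence of demands, and the choice of sequence encodes a label. For a satisfiable label cover instance, all types can skip the same demands. For an instance of small value, they skip almost disjoint sets. Resources can travel between gadgets, but a grid arrangement makes every such move irreversible, which keeps almost all of them in place.

**Corollary 1.** *Fix $k\ge2$ and $0<\gamma<1$. Unless P = NP, there is no $(k-\gamma,1)$-loss approximation for $k$ types. Moreover, for every sufficiently small rational $\epsilon>0$, it is NP-hard to distinguish $(1-\epsilon)$-satisfiable instances from those that are not $(1-(k-\gamma)\epsilon)$-satisfiable.*

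*Proof.* Taking $J\ge10k/\gamma$ gives the first statement. The instances of Appendix A have $T\ge J$ and total reward $O_{k,J}(T)$. For small $\epsilon$, we can therefore add one demand that raises the total reward to $\lceil T/\epsilon\rceil$. Let it request type 1 and start late enough to follow any route. The minimum loss is unchanged, and

$$(k-\gamma/2)T>(k-\gamma)(T+1)\ge(k-\gamma)\,\epsilon\lceil T/\epsilon\rceil.\qquad∎$$

**Corollary 2.** *There is an absolute constant $c>0$ with the following property. Unless P = NP, for every $k\ge2$ and rational $0<\delta\le1$, any $(\alpha,1+\delta)$-loss approximation for $k$ types has $\alpha\ge\frac14\min\{k,\delta^{-c}\}$.*

*Proof.* Apply Theorem 1 with $J=11$ and $k'$ types, where $2\le k'\le k$. For an absolute constant $C$, it gives $\alpha\ge k'/2$ whenever $\delta\le(k')^{-C}$. Take $k'=\min\{k,\lfloor\delta^{-1/C}\rfloor\}$ and $c=1/C$. If $k'=1$, the claim is trivial. ∎

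The remaining lower bounds are direct translations of known results.

**Theorem 2.** *Let $k$ be part of the input, let travel times be zero, and fix $\gamma>0$. Unless P = NP:*

*(a) there is no $((1-\gamma)\ln k,1)$-loss approximation for large $k$;*

*(b) for fixed $\beta>1$, there is no $(\beta/(\beta-1)-\gamma,\beta)$-loss approximation.*

*Proof.* In both reductions, all demands are simultaneous and have reward 1.

(a) Set cover on $k$ elements is NP-hard to approximate within $(1-\gamma)\ln k$ (Dinur and Steurer 2014). Make each element a type and each set a demand requesting its elements, and put $m_r=|D^r|-1$. A set of demands can be met exactly when its complement is a cover.

(b) Guruswami and Lee (2018) prove the following for all integers $P,c\ge2$ and all $\eta>0$. Given a $Pc$-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish two cases:

- some $c$-coloring uses every color at least $P-1$ times in every edge;
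- every set of at least $\eta n$ vertices contains an edge.

Choose an integer $1\le j<c/\beta$. Make each edge a type with $jP+c-j$ resources. Make each vertex a demand requesting its edges and one additional type that has $n$ resources.

In the first case, the $j$ largest color classes can be met, so the loss is at most $(1-j/c)n$. For large $P$ we have $\lceil\beta(jP+c-j)\rceil<Pc$, so a $\beta$-solution cannot meet a whole edge. In the second case, its loss thus exceeds $(1-\eta)n$. Choose $j/c$ close to $1/\beta$ and $\eta$ close to 0. ∎

Part (b) shows that the trade-off of Baxter et al. (2022) is optimal among those that do not depend on the number of types.

## 6. Approximation Algorithms

A $(\kappa,1)$-loss approximation is immediate. For each type, find the cheapest set of demands whose removal lets that type serve the rest, and remove the union of these sets. Our first algorithm has the same guarantee and also makes use of extra resources.

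**Lemma 1.** *Let $(x,y)$ be feasible for the relaxation of (1). For each type $r$, one can compute in polynomial time a distribution over sets of routes that use at most $\lceil\beta l_s^r\rceil$ resources from each $s$. Each $d\in D^r$ is visited with probability at least $\min\{1,\beta y_d\}$, and the expected arc flows are $\beta x^r$.*

*Proof.* Add a common source to $\mathcal N^r$, and split each demand into two nodes joined by an arc. Extend $\beta x^r$ to this network. Bound the flow on each arc by the floor and the ceiling of its present value. The resulting flow polytope is integral, so $\beta x^r$ is an efficiently computable convex combination of its integral points. Each of these splits into routes.

If the flow through $d$ is at least 1, all of the integral flows visit $d$. Otherwise the probability of a visit equals the flow through $d$, which is at least $\beta y_d$. ∎

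> **Algorithm 1**
>
> 1. Solve the linear relaxation of (1).
> 2. For each type, compute the distribution of Lemma 1.
> 3. For $r=1,\dots,k$, fix the outcome for type $r$ that minimizes the expected loss, given the earlier choices and independent draws for the later types.

**Theorem 3.** *Algorithm 1 is a $(\min\{\kappa,\beta/(\beta-1)\},\beta)$-loss approximation, where the minimum is $\kappa$ if $\beta=1$. On a $(1-\epsilon)$-satisfiable instance, it collects at least a $(1-\epsilon)^\kappa$ fraction of the total reward, even if $\beta=1$.*

*Proof.* Under independent draws, $d$ is met with probability at least $\min\{1,\beta y_d\}^\kappa$. Step 3 takes polynomial time and never increases the expected loss. The final loss is therefore at most

$$\sum_dw_d\bigl(1-\min\{1,\beta y_d\}^\kappa\bigr).$$

The expression in parentheses is at most $1-y_d^\kappa\le\kappa(1-y_d)$. For $\beta>1$ it vanishes unless $1-y_d>1-1/\beta$, so it is also at most $\frac\beta{\beta-1}(1-y_d)$. The last statement follows by applying Jensen's inequality to $\sum_dw_dy_d^\kappa$. ∎

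**Remark 1.** With three types and $\epsilon=0.01$, Algorithm 1 collects 97% of the total reward without extra resources. The bound $\epsilon\beta/(\beta-1)$ needs 50% more resources to guarantee this amount.

Now suppose that travel times are zero. Demand $d$ occupies the integer interval $I_d=\{\tau_d,\dots,\tau_d+\Delta_d-1\}$. For each type $r$ and each start time $t$, let

$$C_{rt}=\{d\in D^r:t\in I_d\},\qquad b_{rt}=|C_{rt}|-m_r.$$

Since interval graphs are perfect, $D\setminus X$ can be met exactly when $|X\cap C_{rt}|\ge b_{rt}$ for all $r$ and $t$. Let $\lambda$ be the least integer with $\lambda\ge6$ and $e^\lambda\ge2e^4\kappa\lambda^3$.

> **Algorithm 2**
>
> 1. Minimize $\sum_dw_du_d$ subject to $u(C_{rt})\ge b_{rt}$ for all $r,t$ and $0\le u\le1$.
> 2. Put each demand $d$ in $X$ independently with probability $p_d=\min\{1,\lambda u_d\}$.
> 3. For each $r$, find a cheapest $Y_r\subseteq D^r\setminus X$ with $|(X\cup Y_r)\cap C_{rt}|\ge b_{rt}$ for all $t$.
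> 4. Serve the demands outside $X\cup Y_1\cup\dots\cup Y_k$.

For fixed $r$, the constraint matrix has consecutive ones in each column. It is totally unimodular, so Step 3 is solved exactly by its linear relaxation.

**Theorem 4.** *With zero travel times, Algorithm 2 can be derandomized to give a $(\lambda+1,1)$-loss approximation. Here $\lambda+1=\ln\kappa+3\ln\ln(\kappa+2)+O(1)$.*

*Proof.* Let $Z\le\mathrm{LOSS}(\mathcal I)$ be the value in Step 1. Call $d$ *light* if $p_d<1$, and call $p(K)=\sum_{d\in K}p_d$ the *mass* of a set $K$. The other demands always lie in $X$. Delete them from each $C_{rt}$ and lower $b_{rt}$ by the number deleted. Since $u\le1$, we then have $p(C_{rt})\ge\lambda b_{rt}$.

Fix a type $r$ and a light demand $d\in D^r$. Form two disjoint lists of light demands of $D^r$:

- those whose intervals contain the first point of $I_d$, in nonincreasing order of last point;
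- those whose intervals contain the last point of $I_d$ but not the first, in nondecreasing order of first point.

For every $t\in I_d$, the members of each list that contain $t$ form a prefix of it.

Let $a=\lambda-3$. For integers $b\ge1$ and $0\le i\le a$, take the shortest prefix of the first list with mass at least $ib$, and the shortest prefix of the second with mass at least $(a-i)b$. If both exist, call their union $K(b,i)$. Summing over the pairs for which it exists, define

$$B_{rd}=\sum_{b,i}a^{\,b-|X\cap K(b,i)|}.$$

**Lemma 2.** *For every outcome $X$, we have $w(Y_r)\le\sum_{\text{light }d\in D^r}w_dp_dB_{rd}$.*

*Proof.* Consider a constraint violated by $X$, so that $|X\cap C_{rt}|<b$ with $b=b_{rt}$. Sort $C_{rt}$ by nondecreasing interval length, and let $F$ be its shortest prefix with mass at least $b$. Then $p(F)<b+1\le2b$, so $p(C_{rt}\setminus F)\ge(a+1)b$.

Let $d\in F$. Every interval of $C_{rt}\setminus F$ meets $I_d$ and is at least as long, so it contains an endpoint of $I_d$. Hence, in the two lists of $d$, the prefixes that contain $t$ have masses $\mu_1,\mu_2$ with $\mu_1+\mu_2\ge(a+1)b$. For $i=\min\{a,\lfloor\mu_1/b\rfloor\}$, we get $\mu_1\ge ib$ and $\mu_2\ge(a-i)b$. Thus $K(b,i)$ exists and lies in $C_{rt}$, which gives $B_{rd}\ge1$.

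Assign the value $p_d$ to each $d\in D^r\setminus X$ with $B_{rd}\ge1$, and zero to the others. The violated constraint receives at least $p(F\setminus X)\ge b-|X\cap C_{rt}|$. This is therefore a fractional solution of Step 3, and total unimodularity proves the lemma. ∎

Since $p(K(b,i))\ge ab$, independence gives

$$\mathbb E\,a^{-|X\cap K(b,i)|}=\prod_{d'\in K(b,i)}\bigl(1-(1-1/a)p_{d'}\bigr)\le e^{-(a-1)b}.$$

As $ae^{1-a}\le1/2$ for $a\ge3$, it follows that

$$\mathbb E\,B_{rd}\le(a+1)\sum_{b\ge1}(ae^{1-a})^b\le2e^4\lambda^2e^{-\lambda}\le\frac1{\kappa\lambda}.$$

By Lemma 2, the loss is at most

$$\Phi=w(X)+\sum_r\sum_{\text{light }d\in D^r}w_dp_dB_{rd}.$$

Each demand lies in at most $\kappa$ of the sets $D^r$, so $\mathbb E\,\Phi\le\lambda Z+Z$. Finally, $K(b,i)$ exists only for $b\le|D|$. Hence $\Phi$ is a sum of polynomially many products of independent variables, and the method of conditional expectations finds an outcome with $\Phi\le(\lambda+1)Z$. ∎

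## 7. Extension

We now allow nonnegative travel costs on the arcs, and a set of *committed* demands that must be met. The other demands are *optional*. We assume that the commitments can be met, which can be checked in polynomial time.

**Theorem 5.** *One can find in polynomial time a solution that meets the commitments and satisfies*

$$\text{loss}+\text{travel cost}\le\kappa\cdot\text{loss}^*+\text{travel cost}^*,$$

*where the starred quantities belong to any solution of (1) that meets the commitments.*

*Proof.* In the relaxation, fix $y_d=1$ for committed demands and minimize $\kappa\sum_dw_d(1-y_d)$ plus the travel cost. Apply Lemma 1 with $\beta=1$, independently for each type. Every outcome meets the commitments, and the expected travel cost equals the fractional cost. The expected loss is at most $\kappa\sum_dw_d(1-y_d)$. Derandomize the sum as in Algorithm 1. ∎

The reward objective behaves very differently under commitments.

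**Theorem 6.** *With two types, one starting location, and no travel costs, the maximum optional reward subject to the commitments is NP-hard to approximate within any constant factor.*

*Proof.* The proof is in Appendix B. ∎

## 8. Conclusions

We determined the best approximation factor for unmet reward in $mRmD$. It is $k$ for every fixed number $k$ of types, and it is $(1+o(1))\ln k$ when travel times are zero and $k$ is part of the input. In general, then, no efficient algorithm has a better worst-case factor than letting each type choose its own cancellations.

Two questions remain. For fixed $k$ and $1+\delta$ times the resources, our bounds agree only up to a polynomial. Our hard instances also use general road networks, so better factors may be possible on a line or in the plane.

## Appendix A. Proof of Theorem 1

Fix $k$ and $J$, and put

$$\theta=\frac1{kJ},\qquad\eta=\frac1{2(kJ)^4}.$$

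### A.1. Label Cover

A label cover instance is a bipartite graph $(U,V,E)$ with alphabets $\Sigma_U,\Sigma_V$ and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies $e=uv$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that one labeling satisfies.

It is NP-hard to distinguish value 1 from value at most $\eta$, even when the graph is $d_0$-regular, every $\pi_e$ is surjective, and $2\le d_0,|\Sigma_U|\le\eta^{-O(1)}$ (Arora et al. 1998, Feige 1998, Raz 1998). To obtain this form, start from the clause–variable game for Feige's 3SAT-5. Take three copies of each clause and five of each variable, and join all copies of incident pairs. This gives a 15-regular game of the same value, to which we apply parallel repetition.

Let $n=|U|=|V|$. By taking disjoint copies, we may assume that $n$ exceeds any given constant. Color the edges with $d_0$ colors so that each color class is a perfect matching.

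A *query* is a tuple $p=(e_1,\dots,e_{J-1})\in E^{J-1}$. Its *color* is the tuple of its edge colors, so there are $q=d_0^{J-1}$ query colors. For each *layer* $j\in\{0,\dots,J-1\}$, define

$$\mathcal V_j=V^j\times U^{J-1-j},\qquad\Sigma_j=\Sigma_V^j\times\Sigma_U^{J-1-j}.$$

The *view* $\phi_j(p)\in\mathcal V_j$ lists the $V$-endpoints of the first $j$ edges and the $U$-endpoints of the others. The map $\pi_{p,j}:\Sigma_0\to\Sigma_j$ applies $\pi_{e_1},\dots,\pi_{e_j}$ to the first $j$ coordinates. Put $Q=|\Sigma_0|$. The edge coloring has the following consequence.

> **(P)** For each layer $j$, view $\mathbf v\in\mathcal V_j$, and query color, exactly one query $p$ of that color has $\phi_j(p)=\mathbf v$.

We also need a standard random Cayley graph argument (compare Alon and Roichman 1994).

**Lemma 3.** *There are $L\le(q/\eta)^{O(1)}$ and a map $\chi$ from $\mathbb Z_L$ onto the query colors, with fibers of equal size, that have the following property. Fix a fiber $F$ and $c\in\mathbb Z_L$, and draw $(\xi,\xi')$ uniformly subject to $\xi+\xi'+c\in F$. For any functions $A,B$ on $\mathbb Z_L$, the probability that $A(\xi')=B(\xi)$ exceeds its value for independent uniform $\xi,\xi'$ by at most $\eta$.*

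*Proof.* Let $L=q\ell$. Split $\mathbb Z_L$ into $\ell$ blocks of size $q$, and color each block by an independent uniform bijection. The average of a nontrivial character over a fiber has expectation zero. By Hoeffding's inequality, its modulus exceeds $\eta$ with probability at most $4e^{-\ell\eta^2/4}$. There are fewer than $q^2\ell$ such averages. Thus, for some $\ell\le(q/\eta)^{O(1)}$, some coloring makes all their moduli at most $\eta$.

For real functions $g,g'$ on $\mathbb Z_L$, Fourier expansion now gives

$$\mathbb E[g(\xi)g'(\xi')]\le\mathbb E[g]\,\mathbb E[g']+\eta\sqrt{\mathbb E[g^2]\,\mathbb E[g'^2]}.$$

Apply this to the indicators of $B^{-1}(b)$ and $A^{-1}(b)$, and sum over $b$. By Cauchy–Schwarz, the error terms total at most $\eta$. ∎

The map $\chi$ has constant size and can be found by exhaustive search.

### A.2. Construction

**Grid.** Let $N=JL$, and consider the points $z\in\{0,\dots,N-1\}^k$. The *cell* of $z$ is the tuple $(\lfloor z_r/L\rfloor)_r$. Its *layer* and its *$r$-level* are

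$$j(z)=\Bigl(\sum_r\lfloor z_r/L\rfloor\Bigr)\bmod J,\qquad h_r(z)=\sum_{s\ne r}z_s.$$

All levels lie in $\{0,\dots,H-1\}$, where $H=kN$.

An *$r$-line* consists of $N$ points that agree outside coordinate $r$, ordered by that coordinate. Along it, $h_r$ is constant and each layer occupies $L$ consecutive points. Cut the line where the layer drops from $J-1$ to 0. This gives at most two *$r$-segments*, and the layer is nondecreasing along each.

**Sites and gadgets.** A *site* is a pair $(z,\mathbf v)$ with $\mathbf v\in\mathcal V_{j(z)}$. The number of sites is

$$T=N^kn^{J-1}.$$

A *gadget of type $r$* is a pair $(\sigma,p)$, where $\sigma$ is an $r$-segment and $p$ is a query of color $\chi(h_r(\sigma)\bmod L)$. Its level is $h_r(\sigma)$. Its sites are $(z,\phi_{j(z)}(p))$ for $z\in\sigma$.

By (P), every site belongs to exactly one gadget of each type. By symmetry, all types have the same number $G$ of gadgets, and $G\le2T/N$.

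**Nodes and arcs.** We build a directed graph with an origin $o$. For each site $(z,\mathbf v)$ and each $b\in\Sigma_{j(z)}$, create a *joint demand* $(z,\mathbf v,b)$. It requests all types and has reward 1.

For each gadget $(\sigma,p)$ of type $r$, form a tree consisting of a root and the pairs $(j,b)$ with $b\in\Sigma_j$. For $j<J-1$, the parent of $(j,b)$ is $(j+1,b')$, where $b'$ results from applying $\pi_{e_{j+1}}$ to coordinate $j+1$ of $b$. The parent of $(J-1,b)$ is the root. By surjectivity, the leaves correspond exactly to the $Q$ elements of $\Sigma_0$. The ancestor of leaf $a$ in layer $j$ is $(j,\pi_{p,j}(a))$.

The gadget has the following parts.

- Each tree node has a *junction*, which is a vertex without a demand.
- Each nonroot node $(j,b)$ has a *lane*, a directed path from its junction to its parent's junction. The interior vertices are the joint demands $(z,\phi_j(p),b)$ for the points $z\in\sigma$ of layer $j$, in increasing order. If there are no such points, the lane is one arc.
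- There are $Q-1$ *entries*. Each has an arc from $o$ and an arc to every leaf junction.
- Each node with $c\ge1$ children has $c-1$ *exits*, each with an arc from that node's junction. This gives $Q-1$ exits in total.

Junctions, entries, and exits are private to the gadget. Entries and exits are demands that request only type $r$ and have reward

$$W=2NH^2.$$

We pass to unit rewards in Section A.5. Each type has $m=G(Q-1)$ resources, all starting at $o$.

Each gadget is acyclic, and $\sum_rz_r$ increases from one joint demand to the next along any walk. The whole graph is therefore acyclic. Every vertex is reachable from $o$.

**Times.** Number the vertices $0,\dots,n'-1$ in topological order, with $o$ numbered 0. Turn each arc $(i,i')$ into a two-way road of length $n'(i'-i)$, and let travel times be shortest-path distances. The demand at vertex $i$ starts at time $(n'+1)i$ and has service time 1. Every demand can be reached from $o$ in time.

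For $i<i'$, the distance is $n'(i'-i)$ if there is a directed path from $i$ to $i'$. Otherwise it is at least $n'(i'-i+2)$. The time available is $(n'+1)(i'-i)-1$, which suffices exactly in the first case. We may therefore regard routes as directed paths from $o$. The construction takes polynomial time.

### A.3. Completeness

Suppose that a labeling satisfies all edges. In gadget $(\sigma,p)$, let $a$ be the leaf that lists the labels of the $U$-endpoints of $p$. Send one resource through each entry, and then one to each leaf other than $a$.

At an internal junction that is not an ancestor of $a$, one resource arrives from each child. One continues along the lane, and the others take the exits. At an ancestor of $a$, one fewer arrives, and all take exits. Thus the resources visit all entries and exits, and all lanes except those from $a$ to the root.

At a site $(z,\mathbf v)$, the gadget skips only the joint demand with $b=\pi_{p,j(z)}(a)$. Since all edges are satisfied, $b$ is the tuple of labels of $\mathbf v$. All $k$ types therefore skip the same demand at each site, and the loss is $T$.

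### A.4. Soundness

We first show that almost all resources remain in a single gadget.

**Lemma 4.** *Fix a type $r$ and a directed path. Among the vertices of the path that lie in gadgets of type $r$, consider two consecutive ones. Either the path joins them by an arc of a type-$r$ gadget, or the second lies in a type-$r$ gadget of strictly greater level.*

*Proof.* Suppose that the path leaves the first vertex by an arc of a gadget of type $s\ne r$. That vertex is then a joint demand, and the path stays in the type-$s$ gadget until it reaches another joint demand. This second demand lies later on the same $s$-segment. Hence $z_s$ increases while the other coordinates stay fixed, so $h_r$ increases. ∎

In particular, a path meets at most $H$ gadgets of type $r$.

Consider a solution with $m+m'$ resources of each type, some possibly idle. Let $\rho_r$ be the number of unmet entries and exits of type $r$. Call a gadget of type $r$ *clean* if the type-$r$ resources that meet it travel inside it from an entry to an exit, using every entry and every exit exactly once.

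**Lemma 5.** *At most $2H^2(\rho_r+m')$ gadgets of type $r$ are not clean.*

*Proof.* We consider only resources, entries, and exits of type $r$. Put $\mu=\rho_r+m'$. For each met entry or exit, designate one resource that serves it. A path contains at most one entry and at most one exit. Call a resource *regular* if it is designated for both.

There are $2m-\rho_r$ designations and $m+m'$ resources, so at least $m-\mu$ resources are regular. Hence at most $2\mu$ resources are irregular. Also, at most $\mu$ entries and at most $\mu$ exits lack a regular designated resource.

Fix a level $h$. There are equally many entries and exits of level at most $h$, say $m_{\le h}$ of each. At most $m_{\le h}$ regular resources enter at these levels, and at least $m_{\le h}-\mu$ exit at these levels. By Lemma 4, all of the latter also entered there. So at most $\mu$ regular resources pass from a level at most $h$ to a greater one. Summing over $h=0,\dots,H-2$, at most $(H-1)\mu$ regular resources change level.

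Call a resource *stray* if it is irregular or changes level. There are at most $(H+1)\mu$ stray resources. By Lemma 4, every other resource uses only the arcs of one gadget after leaving $o$. A gadget is thus clean if no stray resource meets it and each of its entries has a regular designated resource. This excludes at most $H(H+1)\mu+\mu\le2H^2\mu$ gadgets. ∎

In a clean gadget, let $\mathrm{load}(\nu)$ count the resources of its type on the lane of node $\nu$, and give the root load zero. For a node $\nu$ with $c\ge1$ children,

$$\sum_{\nu'\text{ child of }\nu}\mathrm{load}(\nu')=c-1+\mathrm{load}(\nu).$$

An internal node of load zero therefore has a child of load zero. Descending from the root, we find a leaf $a(g)$ of the gadget $g$ whose lanes up to the root all have load zero. For a gadget that is not clean, choose $a(g)$ arbitrarily.

Define the *$j$-label* of $g=(\sigma,p)$ as $\pi_{p,j}(a(g))$. For a site $\omega$ of layer $j$, let $b_r(\omega)$ be the $j$-label of its type-$r$ gadget. We have shown:

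> **(U)** If the type-$r$ gadget of $\omega$ is clean, then the joint demand $(\omega,b_r(\omega))$ is unmet.

From now on, suppose that the label cover instance has value at most $\eta$. We show that the labels $b_1(\omega),\dots,b_k(\omega)$ are mostly distinct. The next two lemmas hold for every choice of the leaves $a(g)$.

Let $g=(\sigma,p)$ have type $r$, and fix $s\ne r$ and any layer $j$. There are $L$ translates of $\sigma$ in direction $s$ that stay in the same cells, including $\sigma$ itself. By (P), each carries exactly one gadget whose query has view $\phi_j(p)$. These $L$ gadgets form the *$(s,j)$-class* of $g$. For fixed $s$ and $j$, the classes partition the gadgets of type $r$.

Call $g$ *$(s,j)$-popular* if at least $\theta L$ members of its class have the same $j$-label as $g$.

**Lemma 6.** *Let $j<j'$ and $s,s'\ne r$. A uniformly random gadget of type $r$ is both $(s,j)$-popular and $(s',j')$-popular with probability at most $2\eta/\theta^2$.*

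*Proof.* The popular members of a class have at most $1/\theta$ different labels. For each $(s,j)$-class and each $(s',j')$-class, select one of these labels uniformly and independently. If there is none, select any label of that layer. For a gadget that is popular in both senses, both selections equal its own labels with probability at least $\theta^2$. It thus suffices to show that, for any fixed selections, at most a $2\eta$ fraction of the gadgets agree with both.

First let $s\ne s'$. Condition on the cells of the gadget's segment and on its coordinates outside $\{r,s,s'\}$. The gadget is then specified by $\xi=z_s\bmod L$, $\xi'=z_{s'}\bmod L$, and a query $p$ of color $\chi(\xi+\xi'+c)$, for a fixed $c$. Since the fibers of $\chi$ have equal size, $p$ is uniform. Given $p$, the pair $(\xi,\xi')$ has the distribution of Lemma 3.

Condition also on all edges of $p$ except $e_{j+1}=uv$, which remains uniform in $E$. The view $\phi_j(p)$ now depends only on $u$, and $\phi_{j'}(p)$ only on $v$. Hence the $(s,j)$-class is determined by $(u,\xi')$, and the $(s',j')$-class by $(v,\xi)$. Write $A(u,\xi')\in\Sigma_U$ and $B(v,\xi)\in\Sigma_V$ for coordinate $j+1$ of their selected labels. A gadget that agrees with both selections satisfies

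$$\pi_{uv}(A(u,\xi'))=B(v,\xi).\tag{2}$$

For fixed $\xi,\xi'$, the functions $A(\cdot,\xi')$ and $B(\cdot,\xi)$ form a labeling. If $\xi$, $\xi'$, and the edge were independent, (2) would thus have probability at most $\eta$. Applying Lemma 3 to each edge adds at most $\eta$.

If $s=s'$, condition in the same way. The query is again uniform, and the two classes are determined by $u$ alone and by $v$ alone. The bound $\eta$ follows directly. ∎

**Lemma 7.** *For each type $r$, at most $4T/J$ sites $\omega$ have $b_r(\omega)=b_s(\omega)$ for some $s\ne r$.*

*Proof.* Call a gadget *popular in layer $j$* if it is $(s,j)$-popular for some $s$. Every nonnegative integer $i$ satisfies $i\le1+\binom i2$. By Lemma 6, the average number of layers in which a type-$r$ gadget is popular is therefore at most

$$1+\binom J2k^2\,\frac{2\eta}{\theta^2}\le\frac32.$$

A gadget has at most $L$ sites in each layer. So at most $\frac32GL\le3T/J$ sites have a type-$r$ gadget that is popular in the layer of the site.

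For the remaining sites, fix $s\ne r$. Partition all sites into *rows* of $L$ sites that have the same view and cell and differ only in $z_s$. A row of layer $j$ belongs to a single gadget of type $s$, so $b_s$ is constant on it. The type-$r$ gadgets of the row form one $(s,j)$-class.

If a member of this class that is not $(s,j)$-popular has $j$-label $b_s$, then fewer than $\theta L$ members have that label. Hence at most $\theta T$ of the remaining sites have $b_r=b_s$. Summing over $s$ adds at most $k\theta T=T/J$ sites. ∎

### A.5. Completing the Proof

By Lemma 7, there are at least $(1-4/J)kT$ pairs $(\omega,r)$ for which $b_r(\omega)$ differs from the labels of all other types at $\omega$. These pairs give distinct joint demands $(\omega,b_r(\omega))$. By (U), each is unmet if the corresponding gadget is clean.

A gadget has at most $N$ sites. By Lemma 5, at most $2NH^2(\rho_r+m')=W(\rho_r+m')$ of the pairs with type $r$ come from gadgets that are not clean. Adding the unmet entries and exits, the loss is at least

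$$(1-4/J)kT-\sum_rW(\rho_r+m')+\sum_rW\rho_r=(1-4/J)kT-kWm'.$$

Set $\delta=1/(8JH^2Q)$. We may assume $\delta m\ge1$, so a $(1+\delta)$-solution has

$$m'\le\lceil\delta m\rceil\le2\delta m\le4\delta QT/N.$$

Then $Wm'\le8\delta H^2QT=T/J$, and the loss is at least $(1-5/J)kT$. The quantities $q,Q,L,H$ are all at most $(kJ)^{O(J)}$, which gives the stated bound on $\delta$.

To obtain unit rewards, replace each entry and exit by a directed path of $W$ unit-reward demands of the same type, before assigning times. Completeness is unchanged. For soundness, regard an entry or exit as met if any of its copies is met. An unmet one still costs $W$, so the same argument applies. ∎

## Appendix B. Proof of Theorem 6

Use the construction of Section A.2 with $k=2$, but give each gadget just one entry and one exit, the latter attached to the root junction. Each type has $G$ resources. Entries and exits are committed, and joint demands are optional. The commitments can always be met.

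The proof of Lemma 5 still applies, because each gadget has as many entries as exits and each type has one resource per entry. Since $\rho_r=m'=0$, every gadget is clean. Its single resource follows the lanes from some leaf $a(g)$ to the root. Define $b_1$ and $b_2$ from these leaves. At a site $\omega$, at most one joint demand is met, and only if $b_1(\omega)=b_2(\omega)$.

If the label cover instance has value 1, the leaves of Section A.3 give optional reward $T$. If it has value at most $\eta$, Lemma 7 bounds the optional reward by $4T/J$. Since $J$ is arbitrary, the theorem follows. ∎
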